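# Sampling Walk-Summable GMRFs by Tree Correction Takes Θ(log n) Iterations in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

The number of iterations needed to sample a Gaussian Markov random field by subgraph correction is studied when both the tree and its weights may change at every iteration. The corrections are positive semi-definite, and the trees are chosen independently of the samples. On the $n$-node thin-membrane grid, we show that every such schedule needs $\Omega(\log n)$ iterations to reach relative covariance error $1/2$, even if feedback vertex sets of size $n^{0.99}$ are allowed. The bound is tight. Every walk-summable model, whatever its graph and condition number, admits a distribution over weighted spanning forests for which $O(\log n\,\log(1/\epsilon))$ linear-time iterations give relative error $\epsilon$ in the covariance averaged over the forests. We prove that this distribution exists but give no efficient way to find it. With the weights originally proposed for subgraph correction, the membrane needs $\Omega(n)$ iterations for every sequence of spanning trees.

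## 1 Introduction and Background

A Gaussian Markov random field (GMRF) on a tree can be sampled in linear time. The subgraph correction algorithm of Liu, Kosut and Willsky [1] uses this fact to sample loopy models: it repeatedly samples a tractable model whose potential vector is randomly perturbed. Their analysis treats one fixed subgraph. They suggest that changing the subgraph between iterations can help, and they point to the trade-off between the cost of an iteration and the speed of convergence. This paper determines how much changing the tree can achieve, in the worst case over walk-summable models.

Changing trees were used for inference in [2, 3]. Convergence conditions for non-stationary sampling appear in [4], and the correspondence between splitting solvers and samplers is developed in [5]. For a single spanning-tree preconditioner of the square mesh, Miller and Richter [6] proved a nearly linear lower bound on the condition number. Samplers of other kinds are known to be fast. Multigrid Monte Carlo converges at a grid-independent rate [7, 8], and diagonally dominant models can be sampled with nearly linear work [9]. Those results do not determine how many tree corrections are needed. We know of no earlier growing lower bound for arbitrary sequences of weighted trees on the membrane, and no earlier $O(\log n)$ upper bound for general walk-summable models.

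In this paper we prove both. The lower bound rests on a fact about tree models: if their covariance is dominated by that of the membrane, then their average variance is at most an absolute constant. The membrane's own average variance is of order $\log n$. For the upper bound, we construct for every walk-summable $J$ a random forest-structured matrix $M$ with

$$M\succeq J,\qquad \mathbb E\,M^{-1}\succeq \frac{J^{-1}}{O(\log n)} .$$

This is a counterpart, for covariances, of the optimal $O(\log n)$ approximations of distances [10] and cuts [11] by random trees.

Several tools are borrowed. Lemma 1 adapts Gao's quantum union bound and its short proof [12, 13]. Lemma 2 uses Ladyzhenskaya's device of applying a Sobolev inequality to a square. Section 4 uses Gremban's double cover [14] and the dissipation of entropy under the heat flow, which also underlies the localization bound for electrical flows in [15]. Its rounding step is in the spirit of Lindenstrauss's random coverings [16] and the random partitions of unity of Lee and Naor [17].

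## 2 Sampling GMRFs with Changing Subgraphs

Consider a GMRF with information matrix $J\succ0$, potential vector $\mathbf h$ and covariance $\Sigma=J^{-1}$. Its graph $\mathcal G=(\mathcal V,\mathcal E)$ has $n$ nodes and $m$ edges. A *splitting* is a decomposition $J=M-K$ with $K\succeq0$, as in [1, Proposition 2]. The graph of $M$ is formed by its nonzero off-diagonal entries. A *schedule* is a sequence of splittings $J=M_t-K_t$. It may depend on the model and may be random, but it is independent of the Gaussian draws in Algorithm 1.

> **Algorithm 1** Subgraph Correction with a Schedule
>
> 1. Draw $\mathbf x^{(0)}$ with information matrix $\operatorname{diag}(J)$ and potential vector $\mathbf h$.
> 2. For $t=1,2,\dots$:
>
>    (a) Draw $\mathbf e^{(t)}\sim\mathcal N(0,K_t)$.
>
>    (b) Draw $\mathbf x^{(t)}$ with information matrix $M_t$ and potential vector $\mathbf h+K_t\mathbf x^{(t-1)}+\mathbf e^{(t)}$.

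The splitting used in [1], which we call *local*, has
$$x^TKx=\sum|J_{ij}|\,\big(x_i-\operatorname{sgn}(J_{ij})x_j\big)^2,$$
where the sum is over the edges left out of the subgraph.

Let $\Sigma_t$ be the covariance of $\mathbf x^{(t)}$ given the schedule, and let $\Sigma^{(t)}=\mathbb E\,\Sigma_t$. Neither depends on $\mathbf h$. When $\mathbf h=0$ or the schedule is deterministic, $\Sigma^{(t)}$ is the covariance of the output. We measure the relative error in spectral norm:
$$\delta_t=\|J^{1/2}\Sigma^{(t)}J^{1/2}-I\| .$$

Put $B_t=J^{1/2}M_t^{-1}J^{1/2}$, so that $0\preceq B_t\preceq I$. An iteration multiplies $J^{1/2}(\mathbf x-\Sigma\mathbf h)$ by $I-B_t$ and adds independent noise of covariance $I-(I-B_t)^2$. Hence $\tilde\Sigma_t=J^{1/2}\Sigma_tJ^{1/2}$ satisfies
$$\tilde\Sigma_t-I=P_t(\tilde\Sigma_0-I)P_t^T,\qquad P_t=(I-B_t)\cdots(I-B_1).\tag{1}$$

The model is *walk-summable* [18] if $\bar J\succ0$, where $\bar J$ is obtained by replacing each off-diagonal entry $J_{ij}$ by $-|J_{ij}|$. In this case $J\preceq2\operatorname{diag}(J)$, so $\tilde\Sigma_0\preceq2I$. By (1), $\Sigma_t\preceq2\Sigma$ for all $t$.

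The *membrane* is the model on the $l\times l$ grid, with $n=l^2$ and $l\ge2$, given by
$$x^TJx=\sum(x_i-x_j)^2 .$$
The sum is over the edges of $\mathbb Z^2$, and $x=0$ outside the grid. This model is walk-summable. The eigenvalues of $J$ are
$$4\sin^2\tfrac{\pi p}{2l+2}+4\sin^2\tfrac{\pi q}{2l+2}=\Theta\big((p^2+q^2)/n\big),\qquad 1\le p,q\le l .$$
The $i$-th largest eigenvalue of $\Sigma$ is therefore
$$\sigma_i=\Theta(n/i).\tag{2}$$

## 3 Theoretical Results

In this section we state the results and prove the lower bounds. All implicit constants, as well as $c_0,C_0>0$, are absolute. A feedback vertex set (FVS) is a set of nodes that meets every cycle, so forests are the case $k=0$ below.

**Proposition 1.** *Consider any schedule for the membrane in which the graph of every $M_s$ has an FVS of size at most $k<n$. These graphs need not be subgraphs of the grid. If $\delta_t\le1/2$, or if $\|\Sigma^{(t)}-\Sigma\|\le1$, then*
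$$t\ \ge\ c_0\log\frac{n}{k+1}-1 .$$

**Proposition 2.** *For every walk-summable $J$ with $n\ge2$, there exists a random splitting $J=M-K$ with the following properties.*

1. *The graph of $M$ is a spanning forest of $\mathcal G$, possibly with many components.*
2. *$K$ is a sum of $O(n+m)$ positive semi-definite rank-one matrices, each supported on at most four nodes. Given these, an iteration takes $O(n+m)$ operations.*
3. *$\mathbb E\,M^{-1}\succeq J^{-1}/\alpha$, where $\alpha=C_0\log n$.*

*If the schedule consists of independent copies of this splitting, then $\delta_t\le(1-1/\alpha)^t$.*

**Corollary 1.** *In the worst case over walk-summable models on $n$ nodes, the best random schedule of spanning forests takes $\Theta(\log n)$ iterations to reach $\delta_t\le1/2$.*

When $n$ is not a square, the lower bound in Corollary 1 follows by adding isolated nodes. The next result shows that the freedom to reweight is essential.

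**Proposition 3.** *On the membrane, every schedule of local splittings along spanning forests needs $\Omega(n)$ iterations to reach $\delta_t\le1/2$.*

We first bound the variance that a schedule can accumulate.

**Lemma 1.** *For any walk-summable model and any schedule, $\Sigma_t\preceq2\Sigma_0+8\sum_{s=1}^tM_s^{-1}$.*

*Proof.* Fix $v$. Set $v_t=v$ and $v_{s-1}=(I-B_s)v_s$, so that $v_0=P_t^Tv$. Let $\Delta=\|v\|^2-\|v_0\|^2$ and $\beta=\sum_sv^TB_sv$. Since $(I-B_s)^2\preceq I-B_s$, we have $\Delta\ge\sum_sv_s^TB_sv_s$. By Cauchy–Schwarz,
$$\Delta+\|v-v_0\|^2=2v^T(v-v_0)=2\sum_sv^TB_sv_s\le2\sqrt{\beta\Delta}.$$
Thus $\Delta\le4\beta$ and $\|v-v_0\|^2\le\beta$. Using (1) and $\tilde\Sigma_0\preceq2I$,
$$v^T\tilde\Sigma_tv=\Delta+v_0^T\tilde\Sigma_0v_0\le\Delta+2v^T\tilde\Sigma_0v+4\|v-v_0\|^2\le2v^T\tilde\Sigma_0v+8\beta.\qquad\square$$

The next lemma is the core of the lower bound. It places no restriction on the signs or sizes of the weights.

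**Lemma 2.** *Let $A\succ0$ be indexed by a subset of the grid nodes, and suppose that its graph is a forest. Let $\Gamma$ be $A^{-1}$ padded with zeros. If $\Gamma\preceq\Sigma$ for the membrane, then*
$$\sum_i\Gamma_{ii}^2\le272\operatorname{tr}\Gamma,\qquad\text{and hence}\qquad\operatorname{tr}\Gamma\le272\,n .$$

*Proof.* The second inequality follows from the first because $(\operatorname{tr}\Gamma)^2\le n\sum_i\Gamma_{ii}^2$.

*Step 1: a metric tree.* Let $X\sim\mathcal N(0,A^{-1})$, and root each component of the forest. At every non-root node, $X_i=a_iX_{\mathrm{parent}(i)}+\xi_i$, with $a_i\neq0$ and independent innovations $\xi_i$. Let $\varphi_i$ be the product of the coefficients from the root to $i$, with $\varphi=1$ at the roots. Then $X_i/\varphi_i$ is a sum of independent increments along that path.

Join all roots to a new root $o$. Regard each edge as a segment whose length is the variance of its increment; for an edge leaving $o$, this is the variance of the old root. For a point $p$ of the resulting metric tree, let $R(p)$ be its distance from $o$. Let $S(p)$ be the set of grid nodes whose path from $o$ contains $p$. Set $\varphi=0$ on the rest of $\mathbb Z^2$. Then
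$$\Gamma=\int(\varphi1_{S(p)})(\varphi1_{S(p)})^T\,dp,\qquad\Gamma_{ii}=\varphi_i^2R(i).$$

For a downward path $c$ of length $r$, let $g_c(i)$ be the length of the part of $c$ that lies on the path from $o$ to $i$. Put $u=\varphi g_c=\int_c\varphi1_{S(p)}\,dp$. For every $b$, Cauchy–Schwarz gives $(b^Tu)^2\le r\,b^T\Gamma b\le r\,b^T\Sigma b$. Taking $b=Ju$ yields
$$\sum_{(i,j)}(u_i-u_j)^2\le r.\tag{3}$$

*Step 2: bands and chains.* Let $z$ be a point whose depth $\rho=R(z)$ belongs to $2^{\mathbb Z}$. Its *band* consists of its descendants with depth in $(\rho,2\rho]$. The bands partition the tree minus $o$. With $\Phi_z=\sum_{i\in S(z)}\varphi_i^2$, summing a geometric series for each node gives
$$\sum_zR(z)\Phi_z\le2\operatorname{tr}\Gamma.\tag{4}$$
Applying (3) to the path from $o$ to $z$, for which $u=\rho\varphi$ on $S(z)$, gives
$$\rho\sum_{\text{edges }(i,j)\text{ inside }S(z)}(\varphi_i-\varphi_j)^2\le1.\tag{5}$$

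Let $W(p)=\sum_{i\in S(p)}\varphi_i^4$. For $\omega\in2^{\mathbb Z}$, consider the points of one band with $\omega/2<W(p)\le\omega$. The function $W$ is non-increasing downward, and no such point can have two incomparable descendants of the same kind. These points therefore form mutually incomparable downward paths, which we call *chains*.

The function $W$ is constant on each segment with its upper endpoint removed. Hence each chain $c$ has positive length $r_c$ and contains its lowest point $p_c$. Write $\rho_c$ and $\omega_c$ for its two parameters. Then
$$\sum_i\Gamma_{ii}^2=2\int R(p)W(p)\,dp\le4\sum_c\rho_cr_c\omega_c.\tag{6}$$

*Step 3: three types of chain.* A finitely supported $f$ on $\mathbb Z^2$ satisfies
$$\|f\|_2^2\le\Big(\sum_{\text{rows}}\max|f|\Big)\Big(\sum_{\text{columns}}\max|f|\Big)\le\frac1{16}\Big(\sum_{(i,j)}|f_i-f_j|\Big)^2 .$$
Fix a chain $c$ in the band of $z$, and drop the subscripts on $\rho,r,\omega,g$. Apply this inequality to $f=u^2$, where $u=\varphi g$. Since $g=r$ on $S(p_c)$, we obtain
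$$\sum_{(i,j)}|u_i^2-u_j^2|\ge4r^2\sqrt{\omega/2}.$$
The edges that contribute to this sum are of three types:

1. $g(i)$ and $g(j)$ are positive and different;
2. $g(i)$ and $g(j)$ are positive and equal;
3. exactly one of them is positive.

Assign to $c$ a type whose edges contribute at least $r^2\sqrt{\omega/2}$. Unlabelled sums below run over the edges of that type.

*Type 1.* By Cauchy–Schwarz and (3), $r^4\omega/2\le r\cdot2r^2\sum(\varphi_i^2+\varphi_j^2)$. Both endpoints have depth greater than $\rho$, so
$$\rho r\omega\le4\sum(\Gamma_{ii}+\Gamma_{jj}).$$
If $(i,j)$ has type 1 for $c$, then the lowest common ancestor of $i$ and $j$ lies in $c$. Each grid edge is therefore counted for at most one chain. Since degrees are at most four, these chains contribute at most $16\operatorname{tr}\Gamma$ to $\sum_c\rho_cr_c\omega_c$.

*Type 2.* Here $|u_i^2-u_j^2|=g(i)^2|\varphi_i-\varphi_j||\varphi_i+\varphi_j|$. Cauchy–Schwarz, together with $g^4\le r^3g$ and $\sum(\varphi_i+\varphi_j)^2\le8\Phi_z$, gives
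$$r\omega\le16\,\Phi_z\sum g(i)(\varphi_i-\varphi_j)^2 .$$
Over the chains of one band, $\sum_cg_c(i)\le\rho$. By (5), the type 2 chains of the band have $\sum_cr_c\omega_c\le16\Phi_z$. By (4), their total contribution is at most $32\operatorname{tr}\Gamma$.

*Type 3.* Here $|u_i^2-u_j^2|=(u_i-u_j)^2$, so (3) gives $r^2\sqrt{\omega/2}\le r$. Hence
$$r\omega\le\sqrt{2\omega}\le2\sqrt2\sum_{i\in S(p_c)}\varphi_i^4\,\omega^{-1/2}.$$
For fixed $i$, the chains of the band with $i\in S(p_c)$ have distinct values $\omega_c\ge\varphi_i^4$. The type 3 chains of the band therefore have
$$\sum_cr_c\omega_c\le\frac{2\sqrt2}{1-2^{-1/2}}\,\Phi_z\le10\,\Phi_z.$$
By (4), their total contribution is at most $20\operatorname{tr}\Gamma$.

Substituting into (6) gives the constant $4(16+32+20)=272$. $\square$

*Proof of Proposition 1.* Let $\Gamma_s$ be the padded inverse of the principal submatrix of $M_s$ outside its FVS. By block inversion, $M_s^{-1}-\Gamma_s$ is positive semi-definite of rank at most $k$. In particular $\Gamma_s\preceq\Sigma$, so Lemma 2 applies.

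Let $d=kt$. We may assume $d<n$, since otherwise $t\ge n/k$. Let $\Pi$ project onto the eigenvectors of $\Sigma$ numbered $d+1,\dots,n$. By (2) and $d+1\le(k+1)(t+1)$, there is an absolute $c_1>0$ with
$$\operatorname{tr}(\Pi\Sigma)\ge c_1n\log\frac{n+1}{d+1}\ge c_1n\Big(\log\frac n{k+1}-t\Big).\tag{7}$$

Fix a realization of the schedule and let $Y=\Pi\Sigma_t\Pi$. Since $\Sigma_0=I/4$, Lemma 1 gives
$$Y\preceq\Pi\Big(\tfrac12I+8\sum_s\Gamma_s\Big)\Pi+H,$$
where $H\succeq0$ has rank at most $d$. Also $\|Y\|\le2\sigma_{d+1}$, because $\Sigma_t\preceq2\Sigma$. Taking the trace separately on the kernel and the range of $H$,
$$\operatorname{tr}Y\le n/2+8\cdot272\,nt+2d\,\sigma_{d+1}=O\big(n(t+1)\big).$$
Averaging over the schedule gives the same bound for $\operatorname{tr}(\Pi\Sigma^{(t)})$. Either accuracy assumption implies $\operatorname{tr}(\Pi\Sigma)\le2\operatorname{tr}(\Pi\Sigma^{(t)})+n$. Comparing with (7), we get $\log\frac n{k+1}=O(t+1)$. $\square$

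*Proof of Proposition 3.* A local splitting adds $(x_i+x_j)^2$ to $x^TJx$ for each omitted edge, and every unit square has an omitted side. This term, together with the four terms $(x_i-x_j)^2$ of the square, is a fixed positive definite form in the four corner values. Each edge lies in at most two squares, and each node in at least one. Summing over squares gives $\|M_s^{-1}\|=O(1)$. By Lemma 1, $\|\Sigma^{(t)}\|=O(t+1)$, whereas $\sigma_1=\Theta(n)$. $\square$

*Remark.* The samplers of [4, 5] also allow indefinite $K$. For symmetric $M$ they require only $2M\succ J$, and (1) still holds, now with $0\preceq B_s\preceq2I$. For forests we then get a weaker bound. In the notation of Lemma 1, telescoping gives $\|v-v_0\|^2\le(\sum_s\|B_sv\|)^2\le2t\beta$. Also $\Delta\le\|v\|^2/4+4\|v-v_0\|^2$. Hence
$$\Sigma_t\preceq\Sigma/4+2\Sigma_0+16\,t\sum_sM_s^{-1}.$$
Applying Lemma 2 to $2M_s$ and taking traces shows that $\delta_t\le1/2$ requires $t=\Omega(\sqrt{\log n})$ on the membrane.

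## 4 On Selecting the Forests

In this section we prove Proposition 2. We decompose the covariance into overlapping heat kernels, round these to random vectors with disjoint supports, and place a tree on each support. The number of heat-kernel scales depends on the condition number, but the cost of rounding is an entropy whose sum over all scales is $O(\log n)$.

**Reduction to a Laplacian.** The proposition is invariant under diagonal rescaling. The vector $\bar J^{-1}\mathbf 1$ is positive because $\bar J$ is a nonsingular M-matrix. After rescaling by it, we may assume that $J$ is strictly diagonally dominant.

Form a connected graph on $U=(\mathcal V\times\{\pm1\})\cup\{o\}$ as follows. For each edge $(i,j)$ and each sign $s$, join $(i,s)$ to $(j,-\operatorname{sgn}(J_{ij})s)$ with weight $|J_{ij}|$. Join each $(i,s)$ to $o$ with weight $J_{ii}-\sum_{j\ne i}|J_{ij}|$.

Write $\kappa_e$ for the weights and $L$ for the Laplacian. Orient each edge $e$ arbitrarily from $e^-$ to $e^+$, and put
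$$\nabla_ef=f(e^+)-f(e^-),\qquad\mathcal D(f)=f^TLf=\sum_e\kappa_e(\nabla_ef)^2 .$$
Flipping the sign, with $o$ fixed, is an automorphism $x\mapsto x^*$, and we write $f^*(x)=f(x^*)$. For $v\in\mathbb R^n$, define $\hat v(i,s)=sv_i$ and $\hat v(o)=0$. Then $\mathcal D(\hat v)=2v^TJv$. Finally, let $N=2n+1$ and $\eta=\log(2N)$.

**Heat Kernels.** Let $\mu$ be a probability vector on $U$ with all entries at least $1/(2N)$, and let $D=\operatorname{diag}(\mu)$. The nonzero eigenvalues of $D^{-1}L$ lie in $[\lambda_2(L),\,2N\lambda_{\max}(L)]$. Fix a finite interval of integers $j$, independent of $\mu$, such that every $\lambda$ in this range has $2^j\lambda\in(1/8,1/4]$ for some $j$. Define
$$Q_j=2^{-j}\int_{2^j}^{2^{j+1}}e^{-sD^{-1}L}\,ds .$$
For an index $a=(j,y)$ with $y\in U$, write $j(a)=j$, $q_a=Q_j(\cdot,y)$ and $\tau_a=2^j/\mu(y)$. The matrix $Q_j$ is entrywise positive, stochastic and reversible with respect to $\mu$. Hence
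$$\sum_yq_{j,y}(x)=1,\qquad\sum_x\mu(x)q_{j,y}(x)=\mu(y).\tag{8}$$

**Lemma 3.** *For every $b\perp\mathbf1$ and every $y\in U$,*
$$\sum_a\tau_a(b^Tq_a)^2\ge\tfrac1{14}\,b^TL^+b,\qquad\sum_j\tau_{j,y}\,\mathcal D(\sqrt{q_{j,y}})\le\eta/4 .$$

*Proof.* Let $f_k$ be $\mu$-orthonormal eigenvectors of $D^{-1}L$, with eigenvalues $\lambda_k$. Then $b^TL^+b=\sum_{\lambda_k>0}(b^Tf_k)^2/\lambda_k$. The eigenvalue of $Q_j$ on $f_k$ is at least $e^{-2^{j+1}\lambda_k}$, so
$$\sum_a\tau_a(b^Tq_a)^2=\sum_j2^j\,b^TQ_jD^{-1}Q_j^Tb\ge\sum_k(b^Tf_k)^2\sum_j2^je^{-4\cdot2^j\lambda_k}.$$
The first claim follows because $ze^{-4z}\ge1/14$ on $[1/8,1/4]$.

For the second, $p_s=e^{-sD^{-1}L}(\cdot,y)/\mu(y)$ is a probability density with respect to $\mu$. Its relative entropy is nonnegative and starts at $\log(1/\mu(y))\le\eta$. Since $(p-p')(\log p-\log p')\ge4(\sqrt p-\sqrt{p'})^2$,
$$\frac d{ds}\sum_x\mu(x)p_s(x)\log p_s(x)=-(\log p_s)^TLp_s\le-4\,\mathcal D(\sqrt{p_s}).$$
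Thus $\int_0^\infty\mathcal D(\sqrt{p_s})\,ds\le\eta/4$. The map $p\mapsto\mathcal D(\sqrt p)$ is convex, so
$$\tau_{j,y}\,\mathcal D(\sqrt{q_{j,y}})\le\int_{2^j}^{2^{j+1}}\mathcal D(\sqrt{p_s})\,ds.$$
Summing over $j$ completes the proof. $\square$

**Balancing the Rates.** Kernel $a$ will be selected at a rate $w_a$. This rate must pay for the kernel's own roughness and for being cut off by kernels of equal or larger scale. The second cost is described by
$$\gamma_j(e)=\sum_{a:\,j(a)\ge j}w_a\Big(\nabla_e\sqrt{q_a+q_a^*}\Big)^2 .$$
We choose $\mu$ so that these rates overload no node.

**Lemma 4.** *There are $\mu$ and positive rates $w_a$ such that $\sum_aw_aq_a(x)\le1/2$ for every $x$, and for every $a$,*
$$\tau_a\Big[\mathcal D(\sqrt{q_a})+\sum_e\kappa_e\,q_a(e^-)\,\gamma_{j(a)}(e)\Big]=2\eta\,w_a.\tag{9}$$

*Proof.* Consider the compact convex set of pairs $(\nu,z)$ in which $\nu$ is a probability vector on $U$, $z_a\ge0$ and $\sum_az_a\le1/4$. Given such a pair, set
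$$\mu=\frac\nu2+\frac{\mathbf 1}{2N},\qquad w_{j,y}=\frac{z_{j,y}}{\mu(y)},\qquad\Lambda=\sum_aw_aq_a .$$
Let $k_a$ denote the left side of (9).

The triangle inequality in $\mathbb R^2$ gives $\mathcal D(\sqrt{q+q^*})\le2\mathcal D(\sqrt q)$. Combining this with (8), Lemma 3 and $\sum_{j\le j(a)}2^j\le2\cdot2^{j(a)}$, we get
$$\sum_{j,y}\mu(y)k_{j,y}\le\frac\eta4+\sum_j2^j\sum_e\kappa_e\gamma_j(e)\le\frac\eta4+4\sum_az_a\tau_a\mathcal D(\sqrt{q_a})\le\frac\eta2 .$$
Hence $z'_{j,y}=\mu(y)k_{j,y}/(2\eta)$ satisfies $\sum_az'_a\le1/4$. Let $\nu'$ be the Euclidean projection of $\nu+\Lambda$ onto the probability simplex. The map $(\nu,z)\mapsto(\nu',z')$ is continuous, so it has a fixed point by Brouwer's theorem.

At the fixed point, $z'=z$ is (9). The equality $\nu'=\nu$ means that $(\tilde\nu-\nu)^T\Lambda\le0$ for every probability vector $\tilde\nu$. Therefore, by (8),
$$\max_x\Lambda(x)\le\nu^T\Lambda\le2\mu^T\Lambda=2\sum_az_a\le1/2 .$$
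Finally, $Q_j$ is invertible and fixes $\mathbf1$, so none of its columns is constant. Thus (9) forces $w_a>0$. $\square$

**Rounding to Disjoint Supports.** We use two standard facts about a Poisson process $\mathcal P$ with finite diffuse intensity $d\xi$ [19, Chapters 3–4]. For measurable $0\le f\le1$ and $H\ge0$,
$$\mathbb E\prod_{\xi\in\mathcal P}(1-f(\xi))=e^{-\int f\,d\xi},\qquad\mathbb E\sum_{\xi\in\mathcal P}H(\xi,\mathcal P\setminus\{\xi\})=\int\mathbb E\,H(\xi,\mathcal P)\,d\xi.\tag{10}$$

**Lemma 5.** *There is a random finite family $\Psi$ of nonzero vectors in $\mathbb R^n$, with disjoint supports, such that*
$$\mathbb E\sum_{\psi\in\Psi}\frac{\psi\psi^T}{\psi^TJ\psi}\succeq\frac{J^{-1}}{17920\,\eta}.$$

*Proof.* Take $\mu$ and $w$ from Lemma 4. Put $\pi_a=w_aq_a$ and $\tilde\pi_a=\pi_a+\pi_a^*$, so that $\sum_a\tilde\pi_a\le1$.

For $p,r>0$, let $F_p(r)=(1-r/p)_+$ and $G_p=2F_{2p}-F_p$. Then $0\le G_p\le1$, $G_p=1$ on $(0,p]$, and $G_p=0$ beyond $2p$. Direct integration gives $\int F_p=p/2$, $\int F_p^2=p/3$, $\int G_p=3p/2$, and
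$$\int(F_p-F_{p'})^2=\frac{(p-p')^2}{3\max(p,p')}\le\tfrac43\big(\sqrt p-\sqrt{p'}\big)^2 .$$
By the triangle inequality, $\int(G_p-G_{p'})^2\le20(\sqrt p-\sqrt{p'})^2$.

Let $\mathcal P$ be a Poisson process of points $(a,r)$, with unit intensity on $r\in(0,2)$ for each $a$. Define the cutoff functions
$$Z_j(x;\mathcal P)=\exp\Big(\tfrac32\sum_{a:\,j(a)\ge j}\tilde\pi_a(x)\Big)\prod_{(a,r)\in\mathcal P:\ j(a)\ge j}\big(1-G_{\tilde\pi_a(x)}(r)\big).$$
To each $(a,r)\in\mathcal P$ attach the function
$$f_{a,r}(x)=F_{\pi_a(x)}(r)\;Z_{j(a)}\big(x;\mathcal P\setminus\{(a,r)\}\big).$$

*Supports.* Take distinct points $(a,r)$ and $(a',r')$ with $j(a')\ge j(a)$. If $f_{a',r'}(x)\ne0$, then $r'<\tilde\pi_{a'}(x)=\tilde\pi_{a'}(x^*)$. The cutoff then makes $f_{a,r}$ vanish at both $x$ and $x^*$. Hence the vectors
$$\psi_{a,r}(i)=f_{a,r}(i,1)-f_{a,r}(i,-1)$$
have disjoint supports. Let $\Psi$ consist of the nonzero ones.

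*Moments of the cutoff.* Fix $j$, and let $u_x(a,r)=1_{\{j(a)\ge j\}}G_{\tilde\pi_a(x)}(r)$, viewed in $L^2$ of the intensity. Then $\|u_x\|^2\le3/2$ and $\|u_{e^+}-u_{e^-}\|^2\le20\gamma_j(e)$. The first formula in (10) gives
$$\mathbb EZ_j(x)=1,\qquad\mathbb EZ_j(x)Z_j(x')=e^{\langle u_x,u_{x'}\rangle}.$$
In particular $\mathbb EZ_j(x)^2\le5$. Expanding the exponentials,
$$\mathbb E(\nabla_eZ_j)^2=\sum_{k\ge1}\frac{\|u_{e^+}^{\otimes k}-u_{e^-}^{\otimes k}\|^2}{k!}\le\sum_{k\ge1}\frac{k^2(3/2)^{k-1}}{k!}\,\|u_{e^+}-u_{e^-}\|^2\le240\,\gamma_j(e).$$

*Mean and energy.* Fix $a$, and let $\sum_r$ run over the points $(a,r)\in\mathcal P$. The second formula in (10) gives $\mathbb E\sum_rf_{a,r}=w_aq_a/2$. Using also $\nabla_e(FZ)=Z(e^+)\nabla_eF+F(e^-)\nabla_eZ$ and then (9), we get
$$\mathbb E\sum_r\mathcal D(f_{a,r})\le\sum_e\kappa_e\Big[\tfrac{40}3(\nabla_e\sqrt{\pi_a})^2+160\,\pi_a(e^-)\gamma_{j(a)}(e)\Big]\le\frac{320\,\eta\,w_a^2}{\tau_a}.$$

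Let $b\in\mathbb R^n$. Then $\hat b\perp\mathbf1$, so $\hat b^Tf=0$ whenever $\mathcal D(f)=0$, and we read $0/0$ as $0$. By Cauchy–Schwarz,
$$\mathbb E\sum_r\frac{(\hat b^Tf_{a,r})^2}{\mathcal D(f_{a,r})}\ge\frac{(w_a\hat b^Tq_a/2)^2}{320\,\eta\,w_a^2/\tau_a}=\frac{\tau_a(\hat b^Tq_a)^2}{1280\,\eta}.$$
By Lemma 3, the sum of the right side over $a$ is at least $\hat b^TL^+\hat b/(17920\,\eta)$.

*Return to $J$.* For $f=f_{a,r}$ and $\psi=\psi_{a,r}$, we have $\hat b^Tf=b^T\psi$ and $\psi^TJ\psi=\tfrac12\mathcal D(f-f^*)\le2\mathcal D(f)$. Moreover,
$$\hat b^TL^+\hat b\ge\max_v\big[2\hat b^T\hat v-\mathcal D(\hat v)\big]=2\,b^TJ^{-1}b .$$
The two factors of two cancel, which proves the lemma. $\square$

**Building the Forest.** It remains to turn each realization of $\Psi$ into a splitting.

**Lemma 6.** *For any family $\Psi$ of nonzero vectors with disjoint supports, there is a splitting with properties 1 and 2 of Proposition 2 such that*
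$$M^{-1}\succeq\frac14\sum_{\psi\in\Psi}\frac{\psi\psi^T}{\psi^TJ\psi}.$$

*Proof.* Split each $\psi$ along the connected components of its support in $\mathcal G$. The quantity $\psi^TJ\psi$ is additive over the pieces, so by Cauchy–Schwarz the right side does not decrease. Add a coordinate vector for each uncovered node. The supports $S$ now partition $\mathcal V$ into connected sets, with vectors $\psi_S$. Put $E_S=\psi_S^TJ\psi_S$.

Choose a spanning tree and a root $o_S$ in each $S$, and let $\mathcal T$ be the resulting forest. Put $\varphi=\sum_S\psi_S$, $y_i=x_i/\varphi_i$ and $\theta=4n\sum_iJ_{ii}\varphi_i^2$. Define $M$, whose graph is $\mathcal T$, by
$$x^TMx=4\sum_SE_S\,y_{o_S}^2+\theta\sum_{(i,j)\in\mathcal T}(y_i-y_j)^2 .$$
The bound on $M^{-1}$ follows by restricting $b^TM^{-1}b=\max_x(2b^Tx-x^TMx)$ to the span of the $\psi_S$.

Let $u=\sum_Sy_{o_S}\psi_S$ and $v=x-u$. The parallelogram identity gives
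$$\begin{aligned}x^TKx={}&(u-v)^TJ(u-v)+2\Big[2\sum_SE_Sy_{o_S}^2-u^TJu\Big]\\&+2\Big[2\sum_iJ_{ii}v_i^2-v^TJv\Big]+\Big[\theta\sum_{(i,j)\in\mathcal T}(y_i-y_j)^2-4\sum_iJ_{ii}v_i^2\Big].\end{aligned}$$

By diagonal dominance, the form of $J$ is a sum of $n+m$ squares $(p+q)^2$, where $p$ and $q$ are multiples of single coordinates, possibly with $q=0$. This handles the first term. In the first bracket, such a square leaves $(p+q)^2$ if its coordinates lie in one set $S$. Otherwise it leaves $2p^2+2q^2-(p+q)^2=(p-q)^2$. The second bracket is the same, with singletons in place of the sets $S$.

For $i\in S$ we have $v_i=\varphi_i(y_i-y_{o_S})$, and $(y_i-y_{o_S})^2$ is at most $n$ times the sum over $\mathcal T$. The last bracket is therefore nonnegative. It is a forest-structured form in the variables $y_i-y_{o_S}$, so eliminating leaves writes it as at most $n$ squares, each involving at most two of these variables.

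Every square obtained involves at most two nodes and their roots. This proves property 2, and in particular $K\succeq0$. $\square$

*Proof of Proposition 2.* Lemmas 5 and 6 give properties 1–3 for any $\alpha\ge71680\log(4n+2)$. For independent copies,
$$\mathbb E(I-B_s)^2\preceq I-\mathbb EB_s\preceq(1-1/\alpha)I .$$
By induction, both $\mathbb EP_tP_t^T$ and $\mathbb EP_t^TP_t$ are at most $(1-1/\alpha)^tI$. Since $-I\preceq\tilde\Sigma_0-I\preceq I$, equation (1) gives $\delta_t\le(1-1/\alpha)^t$. $\square$

The same estimate controls the whole distribution, for any $\mathbf h$. Start a second chain $\mathbf y^{(t)}$ from an exact sample, and run it with the same schedule and the same noise. It remains exact, and
$$\mathbb E\|J^{1/2}(\mathbf x^{(t)}-\mathbf y^{(t)})\|^2\le(1-1/\alpha)^t\,\mathbb E\|J^{1/2}(\mathbf x^{(0)}-\mathbf y^{(0)})\|^2 .$$

## 5 Conclusion

This paper determined how far tree correction with positive semi-definite $K$ can be improved on walk-summable models. On the membrane, changing the tree while keeping the local weights still requires $\Omega(n)$ iterations. Random reweighted forests reach constant relative covariance error in $O(\log n)$ iterations on every walk-summable model. No sample-independent schedule improves this order on the membrane, even with feedback vertex sets of size $n^{0.99}$.

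Three questions remain open. Our forest distribution comes from a fixed-point theorem and has large constants, so an efficient construction is still needed. The lower bound does not cover general subgraphs of low tree-width. For symmetric forest splittings with indefinite $K$, our bounds leave a gap between $\sqrt{\log n}$ and $\log n$.
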